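\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}_i(\delta)}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toProb}{\overset{p}{\to}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Consistency Proof for\\ Random Forest Prediction Error Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Lu and Hardin that their sample-split random forest estimator of the conditional prediction error distribution function is uniformly consistent at every covariate value. The original proof controls the pairwise covariances that arise because all the errors come from one fitted forest. We instead replace that forest by its deterministic limit before computing any variance, and we pay for the replacement in first moment. No covariances remain. The proof is self-contained and does not use the assumption of strict monotonicity. By a separate argument, we show that the assumption linking the forest weights to stability can be dropped as well.
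\end{abstract}

\section{Introduction}
\label{sec:intro}

A random forest \citep{breiman2001} predicts a real response $Y$ from covariates $X$ by a value $\hat\varphi(X)$. How far this prediction can be trusted at a particular point $x$ is described by the conditional distribution function of the error $E := Y - \hat\varphi(X)$,
\[
F_E(e \mid x) := \Pr(E \le e \mid X = x).
\]
\citet{lu2021} estimate this function by a weighted empirical distribution function $\hat F_E(e \mid x)$ of out-of-sample errors, from which they derive bias corrections and prediction intervals. Their main theorem states that a sample-split version of $\hat F_E(\cdot \mid x)$, which they call the stringent estimator, is uniformly consistent for every $x$.

The difficulty in the theorem is dependence. The target $F_E$ averages over the training of $\hat\varphi$, whereas the observed errors all share one realization of $\hat\varphi$. The original proof transforms the errors into dependent uniform variables and expands the variances of two weighted sums. It then needs five lemmas, the two longest of which bound sums of covariances by conditioning on stability events.

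This paper gives a proof in which that dependence never has to be computed. Alongside $\hat F_E$, we consider the oracle estimator that uses the deterministic limit $\varphi$ in place of $\hat\varphi$. Given the weights and covariates, the \emph{mean} of $\hat F_E$ is easy to control, because it is an average of the functions $F_E(\cdot \mid X_i)$. The \emph{fluctuation} of the oracle is also easy to control, because its summands are independent. The two estimators are close in $L^1$, and centering at most doubles an $L^1$ distance. We may therefore take the mean from one and the fluctuation from the other, and the theorem follows from three brief estimates.

Section \ref{sec:review} discusses earlier work, and Section \ref{sec:setup} fixes notation. Section \ref{sec:theory} states the estimator, the assumptions, and the results, and Section \ref{sec:conclusion} comments on their scope. Complete proofs are in Appendix \ref{ap:proof}.

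\section{Related Work}
\label{sec:review}

The estimator, the assumptions, and Theorem \ref{th:main} are due to \citet{lu2021}, whose proof is the only earlier one we know of. Three other lines of work bear on ours.

The first is the theory of local averaging. The principle that small, localized weights yield consistency goes back to \citet{stone1977}. \citet{meinshausen2006} applies it to forest estimates of the conditional response distribution, and \citet{elie2022} obtain almost sure results that allow for the bootstrap. Our Lemma \ref{lem:local}, which says that terminal nodes shrink, is essentially Lemma 2 of \citet{meinshausen2006}. \citet{lu2021} cite that lemma in addition to their own five. We prove it for completeness, combining Meinshausen's counting of splits with a comparison of sample fractions and volumes in the spirit of \citet{wager2015} and \citet{wager2018}.

The second is the comparison of fitted and oracle residuals, which is a standard device in conformal inference. \citet{lei2018} use it under a stability assumption. The indicator inequality behind (\ref{eq:swap}) below appears in various forms in \citet{chernozhukov2021} and \citet{xu2021}, and \citet[Lemma 4.4]{jiang2024} give a weighted comparison of this kind. These works assume that the oracle residuals have a regular distribution. Here the smoothness assumption is placed on the actual errors, which is why we use the oracle for the fluctuation only.

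The third applies forests to the residuals of a fitted model \citep{amoukou2023, craig2026}. In particular, \citet{craig2026} obtain asymptotic conditional coverage while holding the training sample of the base model fixed. The residuals are then independent, so the difficulty described above does not arise.

\section{Setup and Notation}
\label{sec:setup}

Let $(X,Y)$ take values in $[0,1]^p \times \mathbb{R}$, and suppose that the conditional distribution function $F_Y(y \mid u)$ of $Y$ given $X = u$ is continuous in $y$ for each $u$. The data form three independent samples $\mathcal{I}$, $\mathcal{J}$, and $\mathcal{K}$, each consisting of $n$ independent copies of $(X,Y)$. We write $(X_i, Y_i)$, $i = 1, \ldots, n$, for the units of $\mathcal{K}$. For a predictor $\hat\varphi$ trained on $\mathcal{I}$ and an independent test pair $(X,Y)$,
\begin{equation}
\label{eq:target}
F_E(e \mid u) = \EE\big[F_Y(e + \hat\varphi(u) \mid u)\big].
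\end{equation}
Both $\hat\varphi$ and $F_E$ depend on $n$.

A tree partitions $[0,1]^p$ into rectangles by successive splits, each along one variable. For the trees that will supply the weights, the randomization is collected in a parameter $\theta$ that is independent of the data and of $\hat\varphi$, and $R(x,\theta)$ denotes the terminal node containing $x$. The parameter $\theta$ specifies a bootstrap sample $\mathcal{D}_n^*$ of $n$ draws with replacement from $\mathcal{K}$. If unit $i$ is drawn $N_i$ times, then $\EE N_i = 1$ and $\EE N_i^2 \le 2$. Units of $\mathcal{D}_n^*$ are counted with multiplicity.

\section{Theoretical Results}
\label{sec:theory}

We first recall the estimator of \citet{lu2021}. We then list their assumptions, with their numbering, and state the results.

\subsection{The Stringent Estimator}
\label{sec:alg}

As in the original theorem, the weights are taken in the limit of infinitely many trees, so that an average over trees becomes an expectation $\EE_\theta$ over $\theta$ alone.
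\begin{enumerate}
\item Fit a first forest $\hat\varphi$ to $\mathcal{I}$, and record its errors $E_i := Y_i - \hat\varphi(X_i)$ on $\mathcal{K}$.
\item Grow a second forest from $\mathcal{J}$ and $X_1, \ldots, X_n$, with no access to $Y_1, \ldots, Y_n$, and set
\begin{equation}
\label{eq:weights}
v_i(x) := \EE_\theta\left[\frac{N_i \ind(X_i \in R(x,\theta))}{\sum_{j=1}^n N_j \ind(X_j \in R(x,\theta))}\right].
\end{equation}
\item Return $\hat F_E(e \mid x) := \sum_{i=1}^n v_i(x) \ind(E_i \le e)$.
\end{enumerate}

\subsection{Consistency}

The first two assumptions concern the covariates and the second forest. Together they make the weights small and localized.

\begin{assumption}
\label{as:uniform}
The law of $X$ is uniform on $[0,1]^p$.
\end{assumption}

\begin{assumption}
\label{as:tree}
There are sequences $k_n \to \infty$ and $\eta_n \to 0$ and constants $\pi, \alpha > 0$ for which the trees of the second forest have the following properties.
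\begin{enumerate}[label=(\alph*)]
\item Each terminal node holds at least $k_n \ge 1$ units of $\mathcal{D}_n^*$, and at most a fraction $\eta_n$ of them.
\item At each split, given the splits above it, every variable is selected with probability at least $\pi$.
\item Each child node receives at least a fraction $\alpha$ of the units of $\mathcal{D}_n^*$ in its parent.
\end{enumerate}
\end{assumption}

The next two concern the target.

\begin{assumption}
\label{as:lipschitz}
There is a constant $L$ such that $\sup_{e} |F_E(e \mid u) - F_E(e \mid u')| \le L \|u - u'\|_1$ for all $n$ and all $u, u' \in [0,1]^p$.
\end{assumption}

\begin{assumption}
\label{as:monotone}
For each $u$, the function $F_E(\cdot \mid u)$ is strictly increasing.
\end{assumption}
\noindent We list Assumption \ref{as:monotone} only to match the original statement. It is never used below.

The last two concern the stability of the first forest.

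\begin{assumption}
\label{as:stable}
For some deterministic function $\varphi$, finite almost everywhere, $\hat\varphi(X) - \varphi(X) \toProb 0$.
\end{assumption}
\noindent Let $\MM := \{|\hat\varphi(X_i) - \varphi(X_i)| < \delta\}$, and write $\neg\MM$ for its complement.

\begin{assumption}
\label{as:weight}
For each $x$ and all sufficiently small $\delta > 0$, both $\EE[v_i(x) \mid \MM]$ and $\EE[v_i(x) \mid \neg\MM]$ are $O(1/n)$.
\end{assumption}
\noindent As in \citet{lu2021}, the implied constant may depend on $x$ and $\delta$ but not on $i$.

\begin{theorem}[\citealp{lu2021}]
\label{th:main}
Suppose that Assumptions \ref{as:uniform}--\ref{as:weight} hold. Then, for every $x \in [0,1]^p$,
\[
\sup_{e \in \mathbb{R}} \big|\hat F_E(e \mid x) - F_E(e \mid x)\big| \toProb 0, \qquad n \to \infty.
\]
\end{theorem}

Our proof uses Assumption \ref{as:weight} in a single line, to ensure that the units on which $\hat\varphi$ is far from $\varphi$ carry little total weight. The following supplement, which is not needed for Theorem \ref{th:main}, shows that the other assumptions already guarantee this.

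\begin{proposition}
\label{prop:redundant}
Under Assumptions \ref{as:uniform}, \ref{as:lipschitz}, and \ref{as:stable}, for every $\delta > 0$,
\begin{equation}
\label{eq:esssup}
\esssup_{u \in [0,1]^p} \Pr\big(|\hat\varphi(u) - \varphi(u)| \ge \delta\big) \to 0, \qquad n \to \infty.
\end{equation}
Consequently, Theorem \ref{th:main} remains true without Assumptions \ref{as:monotone} and \ref{as:weight}.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The consistency of the stringent estimator reduces to the variance of an independent sum, an inequality between indicators, and the shrinking of terminal nodes. The proof yields the finite-sample bound (\ref{eq:final}) and requires a modulus of continuity for $F_Y(\cdot \mid u)$ only at $u = x$. It also makes no use of the fact that $\hat\varphi$ is a forest. It does rely on sample splitting, so, like the original proof, it does not cover the out-of-bag estimator that \citet{lu2021} use in practice.

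\appendix

\section{Proofs of Theorem \ref{th:main} and Proposition \ref{prop:redundant}}
\label{ap:proof}

Fix $x \in [0,1]^p$, and abbreviate $v_i := v_i(x)$, $\hat F := \hat F_E(\cdot \mid x)$, and $F := F_E(\cdot \mid x)$. Let $\GG$ be the $\sigma$-field generated by $\mathcal{J}$ and $X_1, \ldots, X_n$. The weights are $\GG$-measurable, are nonnegative, and sum to one. By (\ref{eq:weights}) and Assumption \ref{as:tree}(a), they satisfy $v_i \le \EE N_i / k_n = 1/k_n$. The forest $\hat\varphi$ is independent of $(\mathcal{J}, \mathcal{K})$, and given $\GG$ the responses $Y_i$ are independent with distribution functions $F_Y(\cdot \mid X_i)$.

\begin{proof}[Proof of Theorem \ref{th:main}]
For $\delta > 0$, we bound the error in terms of
\begin{gather*}
\rho_n := \EE \sum_{i=1}^n v_i \|X_i - x\|_1, \qquad
r_n(\delta) := \EE \sum_{i=1}^n v_i \ind(\neg\MM), \\
\omega(\delta) := \sup_{y \in \mathbb{R}} \big\{F_Y(y + \delta \mid x) - F_Y(y - \delta \mid x)\big\}.
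\end{gather*}
All three are small. Terminal nodes shrink, so $\rho_n \to 0$ (Lemma \ref{lem:local} below). A continuous distribution function is uniformly continuous, so $\omega(\delta) \to 0$ as $\delta \to 0$. Finally, for each small $\delta$, Assumptions \ref{as:stable} and \ref{as:weight} give
\begin{equation}
\label{eq:r}
r_n(\delta) = \sum_{i=1}^n \EE[v_i \mid \neg\MM] \Pr(\neg\MM)
= O(1) \Pr\big(|\hat\varphi(X) - \varphi(X)| \ge \delta\big) \to 0.
\end{equation}

Fix $e \in \mathbb{R}$. Define the oracle $T := \sum_i v_i \ind(Y_i - \varphi(X_i) \le e)$ and the difference $D := \hat F(e) - T$. Then
\[
\hat F(e) - F(e) =
\underbrace{T - \EE[T \mid \GG]}_{\text{variance term}}
\;+\; \underbrace{\EE[\hat F(e) \mid \GG] - F(e)}_{\text{shift term}}
\;+\; \underbrace{D - \EE[D \mid \GG]}_{\text{replacement term}}.
\]

\subsection*{Bounding the Variance Term}

Given $\GG$, the indicators in $T$ are independent, so $\operatorname{Var}(T \mid \GG) \le \sum_i v_i^2 \le 1/k_n$. The variance term therefore has $L^1$ norm at most $k_n^{-1/2}$.

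\subsection*{Bounding the Shift Term}

For every $t \in \mathbb{R}$, (\ref{eq:target}) gives $\EE[\hat F(t) \mid \GG] = \sum_i v_i F_E(t \mid X_i)$. Hence, by Assumption \ref{as:lipschitz},
\begin{equation}
\label{eq:shift}
\EE \big| \EE[\hat F(t) \mid \GG] - F(t) \big| \le L \rho_n.
\end{equation}

\subsection*{Bounding the Replacement Term}

On $\MM$, the numbers $E_i$ and $Y_i - \varphi(X_i)$ are less than $\delta$ apart. Their indicators in $\hat F(e)$ and $T$ can then differ only if $|E_i - e| < \delta$. Thus
\begin{equation}
\label{eq:swap}
|D| \le \hat F(e + \delta) - \hat F(e - \delta) + \sum_{i=1}^n v_i \ind(\neg\MM).
\end{equation}
By (\ref{eq:target}), $F$ is a mixture of translates of $F_Y(\cdot \mid x)$, so it is continuous and satisfies $F(e + \delta) - F(e - \delta) \le \omega(\delta)$. Taking expectations in (\ref{eq:swap}) and applying (\ref{eq:shift}) at $t = e \pm \delta$, we obtain
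\[
\EE|D| \le \omega(\delta) + 2L\rho_n + r_n(\delta).
\]
The $L^1$ norm of the replacement term is at most twice this.

\subsection*{Taking the Supremum}

Adding the three bounds shows that, for every $e$,
\[
\EE\big|\hat F(e) - F(e)\big| \le b := k_n^{-1/2} + 5L\rho_n + 2r_n(\delta) + 2\omega(\delta).
\]
We finish as in the Glivenko--Cantelli theorem. Let $q := \lceil b^{-1/2} \rceil$, and choose points $e_j$ with $F(e_j) = j/q$ for $0 < j < q$. Since $\hat F$ and $F$ are distribution functions, monotonicity gives $\sup_e |\hat F(e) - F(e)| \le 1/q + \sum_{j} |\hat F(e_j) - F(e_j)|$. Therefore
\begin{equation}
\label{eq:final}
\EE \sup_{e \in \mathbb{R}} \big|\hat F(e) - F(e)\big| \le \frac{1}{q} + (q-1)b \le 2\sqrt{b}.
\end{equation}
Letting $n \to \infty$ and then $\delta \to 0$ proves convergence in mean, and hence in probability.
\end{proof}

\noindent One could instead define $F_E$ conditionally on the first forest and impose Assumption \ref{as:lipschitz} on that function. The same proof then applies conditionally on $\hat\varphi$, with $T = \hat F(e)$ and no replacement term.

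We now supply the standard fact about terminal nodes that was used above.

\begin{lemma}
\label{lem:local}
Under Assumptions \ref{as:uniform} and \ref{as:tree}, $\rho_n \to 0$ as $n \to \infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $s_m$ be the length of $R(x,\theta)$ along variable $m$. By (\ref{eq:weights}), $\rho_n \le \sum_{m=1}^p \EE s_m$, so it is enough to show that $\EE s_m \to 0$ for each $m$.

For a rectangle $A \subseteq [0,1]^p$, let $\lambda(A)$ be its volume and $\mu(A)$ the fraction of $\mathcal{D}_n^*$ that it holds. The counts $N_i$ are independent of the covariates, so\footnote{If repeated units are counted only once in Assumption \ref{as:tree} and in $\mu$, this bound becomes $1/k_n$, and nothing else changes.}
\[
\EE\big(\mu(A) - \lambda(A)\big)^2 \le n^{-2} \sum_{i=1}^n \EE N_i^2 \le 2/n.
\]
Every rectangle lies between two rectangles (the inner one possibly empty) whose corners are on the grid of mesh $1/g$ and whose volumes differ by at most $2p/g$. For each integer $g$ there are finitely many of these, so $\sup_A |\mu(A) - \lambda(A)| \toProb 0$.

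Fix a depth $d$. By Assumption \ref{as:tree}(c), every node of depth at most $d$ has $\mu \ge \alpha^d$. Once $\eta_n < \alpha^d$, no such node is terminal, and we let $m_1, \ldots, m_d$ be the variables used in the first $d$ splits on the path to $x$. On the event $\mathcal{A}_n := \{\sup_A |\mu(A) - \lambda(A)| \le \alpha^d/3\}$, all nodes of depth at most $d$ satisfy $\frac23 \mu \le \lambda \le \frac43 \mu$. Each of these $d$ splits then gives both children at least a fraction $\alpha/2$ of the parent's volume, and so removes at least that fraction of the side being split. Hence
\[
\EE s_m \le \Pr(\neg\mathcal{A}_n) + \EE \prod_{j=1}^d \Big(1 - \frac{\alpha}{2} \ind(m_j = m)\Big)
\le \Pr(\neg\mathcal{A}_n) + \Big(1 - \frac{\pi\alpha}{2}\Big)^d,
\]
where the second step applies Assumption \ref{as:tree}(b) to one factor at a time, starting from the last. Let $n \to \infty$ and then $d \to \infty$.
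\end{proof}

\noindent The proof of Theorem \ref{th:main} is now complete, and we turn to the removal of Assumption \ref{as:weight}. The idea is that adding independent noise can leave a distribution nearly unchanged only if the noise is small.

\begin{proof}[Proof of Proposition \ref{prop:redundant}]
Write $\Delta_n(u) := \hat\varphi(u) - \varphi(u)$, $F_{n,u} := F_E(\cdot \mid u)$, and $H_u := F_Y(\cdot + \varphi(u) \mid u)$. By (\ref{eq:target}),
\begin{equation}
\label{eq:conv}
F_{n,u}(e) = \EE\big[H_u(e + \Delta_n(u))\big],
\end{equation}
so $F_{n,u}$ is the convolution of $H_u$ with the law of $-\Delta_n(u)$.

Suppose that the left side of (\ref{eq:esssup}) exceeds some $c > 0$ along a subsequence. All limits below are taken along this subsequence, which we thin twice. Assumptions \ref{as:uniform} and \ref{as:stable} give $\int \EE \min\{1, |\Delta_n(u)|\}\,du \to 0$. After a first thinning, therefore, $\Delta_n(u) \toProb 0$ for every $u$ in a set $S$ of full measure. For $u \in S$, (\ref{eq:conv}) and the uniform continuity of $H_u$ imply that $\|F_{n,u} - H_u\|_\infty \to 0$. Assumption \ref{as:lipschitz} passes to the limit, so $\|H_u - H_{u'}\|_\infty \le L\|u - u'\|_1$ for $u, u' \in S$.

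Choose $u_n \in S$ with $\Pr(|\Delta_n(u_n)| \ge \delta) > c$, and thin again so that $u_n$ converges in $[0,1]^p$. Then $H_{u_n}$ is uniformly Cauchy, so it converges uniformly to a distribution function $H$. So does $F_{n,u_n}$, as we see by letting $n \to \infty$ and then $m \to \infty$ in
\[
\|F_{n,u_n} - H_{u_n}\|_\infty \le 2L\|u_n - u_m\|_1 + \|F_{n,u_m} - H_{u_m}\|_\infty.
\]
Let $h_n$ and $h$ be the characteristic functions of $H_{u_n}$ and $H$. By (\ref{eq:conv}), these two convergences imply that, for every $t$,
\[
h_n(t) \to h(t) \qquad \text{and} \qquad h_n(t)\, \EE \exp\{-\mathrm{i} t \Delta_n(u_n)\} \to h(t).
\]
Since $h$ has no zeros on some interval $[-\tau, \tau]$, it follows that $\EE \exp\{-\mathrm{i} t \Delta_n(u_n)\} \to 1$ there. Averaging over that interval gives $\EE\, \psi(\Delta_n(u_n)) \to 1$, where $\psi(s) := \sin(\tau s)/(\tau s)$ and $\psi(0) := 1$. But $\psi \le 1$ and $\sup_{|s| \ge \delta} \psi(s) < 1$, so $\Pr(|\Delta_n(u_n)| \ge \delta) \to 0$. This contradicts the choice of $u_n$ and proves (\ref{eq:esssup}).

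Finally, $\hat\varphi$ is independent of $\GG$ and each $X_i$ is uniform, so $\Pr(\neg\MM \mid \GG)$ is almost surely at most the left side of (\ref{eq:esssup}). The weights are $\GG$-measurable and sum to one, so $r_n(\delta)$ obeys the same bound and tends to zero. This replaces (\ref{eq:r}), the only step in the proof of Theorem \ref{th:main} that uses Assumption \ref{as:weight}.
\end{proof}

\end{document}
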